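# Exact minimal order of exogenous systems for optimal intrinsic formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the intrinsic formation problem of Xu, Zhou, Wang and Hu, in which a linear multi-agent system is driven through a linear exogenous system whose input minimizes an infinite-horizon quadratic index. The plant is stabilizable and its full state is available. The positive semi-definite state weight is prescribed, and the target is a finite-dimensional linear family of static or moving formations without decaying modes. We decide when this family can be the steady-state behavior of the optimal closed loop, and we give the smallest order of the exogenous system by a rank formula. A second formula gives the smallest order for which every member of the family can be selected, from every initial state of the agents, through the initial state of the exogenous system. With a suitable weight, one exogenous state suffices for any equilibrium formation at any scaling, including both classes excluded by the earlier design theorem. We also determine the exact trade-off between the order and the rank of the weight.

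**Keywords:** multi-agent system, intrinsic formation control, exogenous system, minimal order, Riccati equation

## 1 Introduction

Formation control asks a group of agents to settle into a prescribed geometric pattern, and most methods do this by feeding back the error from a reference configuration [1]. In the intrinsic approach no reference signal is supplied, and the pattern is a steady state of the closed loop itself. Song et al. [2] obtained ring formations of reduced attitudes in this way, and Zhang et al. [3] obtained regular polyhedra. Li and Hu [4] used a differential game. Li et al. [5] generated two-color patterns by adding integrators to a linear quadratic problem with an undetectable index.

The closest earlier work is that of Xu et al. [6], who replaced the integrators by a general exogenous system. Their design theorem [6, Theorem 3] drives $\dot x=Ax+Bu$ to the line spanned by a vector $x_{df}$ with $Ax_{df}\in\operatorname{Im}B$. It has the following limitations.

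- The target is a single static line.
- Eigenvectors of $A$ for eigenvalues with positive real part are excluded. So are eigenvectors belonging to nontrivial Jordan blocks at zero.
- The weight is the projector onto $x_{df}^{\perp}$, which has rank $n-1$ and identifies the formation up to scale.
- The order is $\dim(\operatorname{Im}A\cap\operatorname{Im}B)$. This is minimal for serving all equilibrium formations at once, but generally not for the requested one.

We solve the design problem without these restrictions. The plant is any stabilizable pair, the weight $Q\succeq0$ is given in advance, and the target is any family $Xe^{Mt}\xi$ without decaying modes. The main results are as follows.

1. Theorem 1 gives a necessary and sufficient solvability condition and the exact minimal order $r+\nu+\delta$. Here $r$ counts the input directions that sustain the motion, $\nu$ counts the motion parameters visible in neither the current state nor the current input, and $\delta$ measures the unwanted modes that $Q$ fails to detect.
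2. Theorem 2 gives the exact minimal order when the initial state of the exogenous system must be able to select $\xi$ from every initial state of the agents. The corresponding step of [6, Algorithm 1] is allowed to fail. Our construction makes some exogenous modes deliberately unstable, so that the optimal control moves the formation while stabilizing them.
3. Theorem 3 treats exogenous systems that are not driven directly by $x$, as in [6]. In that class the first exclusion above is unavoidable and the second is not.

Several ingredients are known. The solvability condition contains a regulator equation in the sense of Francis [7]. Targets of the form $Xe^{Mt}\xi$ were treated through eigenstructure assignment by Wu and Iwasaki [8], and Ludeke and Iwasaki [9] minimized the $L_2$ norm of the transient in that setting. Zeng and Allgöwer [10] used quotient spaces for undetectable multi-agent indices. The rank test behind Lemma 3(b) belongs to the theory of complete systems and fixed modes [11, 12]. Counting inputs by geometric multiplicities is standard [13], and choosing the Riccati solution first is an idea from inverse optimal control [14]. Our contribution is the exact minimal orders, with matching constructions and lower bounds. To our knowledge, these have not been determined before.

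Section 2 states the problem. Section 3 treats the forward problem and derives the lower bound, Section 4 constructs the designs, and Section 5 gives examples. Table 1 lists the notation. Subspaces are complexified when complex eigenvalues occur, and empty matrix blocks are allowed.

**Table 1.** Notations

| Notation | Definition |
|---|---|
| $\mathbb C_+$ | Closed right half-plane |
| $X^\dagger$, $\eta^*$ | Moore–Penrose inverse, conjugate transpose |
| $\mathcal N(C,A)$ | Largest $A$-invariant subspace of $\operatorname{Ker}C$ |
| $\mathcal U(C,A)$ | Largest $A$-invariant subspace of $\operatorname{Ker}C$ on which all eigenvalues of $A$ lie in $\mathbb C_+$ |

## 2 Problem formulation

The stacked state $x\in\mathbb R^n$ of the agents satisfies
$$\dot x=Ax+Bu,\qquad u\in\mathbb R^m. \tag{1}$$
As in [6], the input is produced by an exogenous system
$$\dot w=F_1x+F_2w+Gv,\qquad u=Hw+Kv, \tag{2}$$
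with $w\in\mathbb R^k$. The new control $v\in\mathbb R^p$ minimizes, without terminal constraint,
$$\bar J=\frac12\int_0^\infty\big(x^\top Qx+\|v\|^2\big)\,dt,\qquad Q=C^\top C. \tag{3}$$
Set
$$\bar x=\begin{bmatrix}x\\w\end{bmatrix},\quad \bar A=\begin{bmatrix}A&BH\\F_1&F_2\end{bmatrix},\quad \bar B=\begin{bmatrix}BK\\G\end{bmatrix},\quad \bar C=[C\ \ 0]. \tag{4}$$

A *design of order* $k\ge0$ is a real system (2), with any $p$, for which $(\bar A,\bar B)$ is stabilizable. Let $P$ be the smallest positive semi-definite solution of
$$\bar A^\top P+P\bar A-P\bar B\bar B^\top P+\bar C^\top\bar C=0. \tag{5}$$
The optimal control is $v=-\bar B^\top P\bar x$, with cost $\frac12\bar x(0)^\top P\bar x(0)$ [15, 16]. We write $\bar A_{cl}=\bar A-\bar B\bar B^\top P$.

The desired motions are $Xe^{Mt}\xi$ with $\xi\in\mathbb R^s$, where $X\in\mathbb R^{n\times s}$, $M\in\mathbb R^{s\times s}$ and $s\ge1$. The problem of [6] is the case $X=x_{df}$, $M=0$. Two assumptions hold throughout.

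**Assumption 1.** The pair $(A,B)$ is stabilizable and $\operatorname{rank}B=m$.

**Assumption 2.** The pair $(X,M)$ is observable and all eigenvalues of $M$ lie in $\mathbb C_+$.

Stabilizability of $(A,B)$ is necessary for any design to exist. The other conditions remove redundant inputs, redundant parameters and decaying components.

**Definition 1.** A design *achieves* $(X,M)$ if every optimal trajectory satisfies
$$\lim_{t\to\infty}\big(x(t)-Xe^{Mt}\xi\big)=0 \tag{6}$$
for some $\xi$, and every $\xi\in\mathbb R^s$ occurs. It *assigns* $(X,M)$ if, in addition, for every $x(0)$ and every $\xi$ there is a $w(0)$ for which (6) holds.

## 3 Forward problem: steady state and order bound

### 3.1 Steady state

We use the following classical fact [15, 16]. For a stabilizable and detectable system, the Riccati equation has exactly one positive semi-definite solution, and this solution is stabilizing.

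**Lemma 1.** Let $(\bar A,\bar B)$ be any stabilizable pair and let $\mathcal U=\mathcal U(\bar C,\bar A)$. Then $P$ vanishes on $\mathcal N(\bar C,\bar A)$, and it is the only positive semi-definite solution of (5) that vanishes on $\mathcal U$. The matrix $\bar A_{cl}$ equals $\bar A$ on $\mathcal U$ and induces a Hurwitz map modulo $\mathcal U$.

*Proof.* On $\mathcal N(\bar C,\bar A)$ the control $v=0$ has zero cost, so $P$ vanishes there. The solutions of (5) vanishing on $\mathcal U$ correspond to the solutions of the Riccati equation of the quotient system modulo $\mathcal U$. That system is stabilizable and detectable, so the classical fact applies. ∎

**Definition 2.** A design is *exact* if there is $W\in\mathbb R^{k\times s}$ such that
$$\bar A\bar X=\bar XM,\qquad \mathcal U(\bar C,\bar A)=\operatorname{Im}\bar X,\qquad\text{where }\bar X=\begin{bmatrix}X\\W\end{bmatrix}. \tag{7}$$

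The kernel of such an $\bar X$ is $M$-invariant and lies in $\operatorname{Ker}X$. Hence $\bar X$ is injective by Assumption 2.

**Proposition 1 (Steady state).**

(a) An exact design achieves $(X,M)$. Moreover, $\bar x(t)-\bar Xe^{Mt}\Psi\bar x(0)$ decays exponentially, where $\Psi=[\Psi_x\ \ \Psi_w]$ is the unique solution of
$$\Psi\bar A_{cl}=M\Psi,\qquad \Psi\bar X=I_s. \tag{8}$$
The design assigns $(X,M)$ if and only if $\operatorname{rank}\Psi_w=s$.

(b) Every design achieving $(X,M)$ can be reduced to an exact design of no larger order. The reduction preserves assignment and the property $F_1=0$.

*Proof.* An exponential polynomial with exponents in $\mathbb C_+$ tends to zero only if it vanishes identically. With Assumption 2, this shows that $\xi$ in (6) is unique. By Lemma 1, $\mathbb R^{n+k}=\mathcal U\oplus\mathcal E$, where $\mathcal E$ is the stable subspace of $\bar A_{cl}$. Every solution of $\Psi\bar A_{cl}=M\Psi$ vanishes on $\mathcal E$, because $M$ and $\bar A_{cl}|_{\mathcal E}$ have disjoint spectra.

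(a) The only solution of (8) is therefore the map defined by $\Psi\bar X=I_s$ and $\Psi\mathcal E=0$. Since $\bar x(0)-\bar X\Psi\bar x(0)\in\mathcal E$, the convergence follows, with $\xi=\Psi_xx(0)+\Psi_ww(0)$. This formula also gives the last assertion.

(b) By uniqueness, $\xi=\Psi\bar x(0)$ for a surjective linear map $\Psi$. Time invariance gives $\Psi\bar A_{cl}=M\Psi$, so $\Psi|_{\mathcal U}$ is onto. For $\bar x(0)\in\mathcal U$, the difference in (6) has all its exponents in $\mathbb C_+$. Hence $x=X\Psi\bar x$ on $\mathcal U$.

The kernel of $\Psi|_{\mathcal U}$ is thus an $\bar A$-invariant subspace of the form $0\times\mathcal W$. Invariance means $H\mathcal W=0$ and $F_2\mathcal W\subseteq\mathcal W$. If $\mathcal W\ne0$, replace $w$ by its class modulo $\mathcal W$. This gives a design of lower order with the same $x(\cdot)$ and the same cost for every $v$, and it preserves $F_1=0$. After finitely many such steps $\mathcal W=0$, and then $\bar X=(\Psi|_{\mathcal U})^{-1}$ satisfies (7). ∎

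**Remark 1.** The projection $\bar X\Psi$ is generally oblique, as in the proof of [5, Theorem 1]. The orthogonal projection formula in [6, Lemma 2] does not hold in general. For example, take $A=-1$, $B=H=G=1$ and $F_1=F_2=K=Q=0$. Then $x(t)\to w(0)$, whereas that formula gives $(x(0)+w(0))/2$. No result of [6] is used in our proofs.

### 3.2 Lower bound on the order

Define
$$\begin{gathered}E=XM-AX,\qquad r=\operatorname{rank}E,\qquad \nu=\dim(\operatorname{Ker}X\cap\operatorname{Ker}E),\\[2pt] R(\lambda)=\begin{bmatrix}A-\lambda I&X\\C&0\end{bmatrix},\qquad \delta=\max_{\lambda\in\mathbb C_+}\max\{0,\ n-\operatorname{rank}R(\lambda)\}.\end{gathered} \tag{9}$$
Only eigenvalues of $A$ can contribute to $\delta$.

We call $H\in\mathbb R^{m\times k}$ *admissible* if $\operatorname{Im}E\subseteq\operatorname{Im}BH$, $\dim\operatorname{Ker}H\ge\nu$, and
$$\operatorname{rank}\begin{bmatrix}A-\lambda I&X&BH\\C&0&0\end{bmatrix}\ge n\qquad\text{for all }\lambda\in\mathbb C_+. \tag{10}$$

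**Proposition 2 (Necessary conditions).** If an exact design exists, then
$$CX=0,\qquad \operatorname{Im}E\subseteq\operatorname{Im}B. \tag{11}$$
Its matrix $H$ is admissible, $\operatorname{rank}H\ge r+\delta$, and $k\ge r+\nu+\delta$.

*Proof.* From (7) we get $CX=0$ and $E=BHW$. Since $\bar X$ and $B$ are injective, $W$ maps $\operatorname{Ker}X\cap\operatorname{Ker}E$ injectively into $\operatorname{Ker}H$. Thus $\dim\operatorname{Ker}H\ge\nu$.

Let $\lambda\in\mathbb C_+$. The pair $(\bar C,\bar A)$ is detectable modulo $\operatorname{Im}\bar X$. Therefore the kernel of
$$\begin{bmatrix}\bar A-\lambda I&\bar X\\\bar C&0\end{bmatrix}$$
consists exactly of the vectors $(\bar X\xi,(\lambda I-M)\xi)$, and this matrix has rank $n+k$. Deleting the $k$ rows that contain $F_1$ and $F_2$ proves (10).

Finally,
$$\begin{bmatrix}E\\0\end{bmatrix}=R(\lambda)\begin{bmatrix}-X\\M-\lambda I\end{bmatrix}. \tag{12}$$
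So the matrix in (10) has rank at most $\operatorname{rank}R(\lambda)+\operatorname{rank}H-r$. Together with $\operatorname{rank}H\ge r$, this gives $\operatorname{rank}H\ge r+\delta$. Adding $\dim\operatorname{Ker}H\ge\nu$ gives the bound on $k$. ∎

## 4 Inverse problem: designs of minimal order

The design has three steps. Step 1 chooses an admissible $H$. Step 2 completes it to a design that achieves the formation family. Step 3 makes the limit selectable through $w(0)$.

A property of real parameters is *generic* if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties hold simultaneously on an open dense set. A lower bound on the rank of a rational matrix function is generic as soon as it holds at one complex point. In particular, selecting columns of $R_2$ shows that, for complex $R_1,R_2$ and generic real $Y$ with $j$ columns,
$$\operatorname{rank}[R_1\ \ R_2Y]=\min\{\operatorname{rank}R_1+j,\ \operatorname{rank}[R_1\ \ R_2]\}. \tag{13}$$

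### 4.1 Step 1: design of the matrix $H$

**Lemma 2 (Design of $H$).** Suppose (11) holds, $j\ge\delta$ and $k\ge r+\nu+j$. Let the columns of $BH_0$ form a basis of $\operatorname{Im}E$. Then
$$H=[H_0\ \ H_1\ \ 0]\in\mathbb R^{m\times k} \tag{14}$$
is admissible for generic $H_1\in\mathbb R^{m\times j}$.

*Proof.* The zero block has at least $\nu$ columns, and $\operatorname{Im}E\subseteq\operatorname{Im}BH$. Condition (10) is automatic unless $\lambda$ is an eigenvalue of $A$. At each eigenvalue in $\mathbb C_+$, stabilizability shows that (10) holds with $B$ in place of $BH$. Since $\operatorname{rank}R(\lambda)+j\ge n$, formula (13) completes the proof. ∎

### 4.2 Step 2: design of the exogenous system

Let $\kappa=\dim\operatorname{Ker}X$ and $n_0=n-\operatorname{rank}X$. Let the columns of $V\in\mathbb R^{n\times n_0}$ be an orthonormal basis of $(\operatorname{Im}X)^\perp$, and put
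$$S=[X\ \ V],\qquad S^\dagger=\begin{bmatrix}X^\dagger\\V^\top\end{bmatrix},\qquad \mathcal X=\mathbb R^s\times0\subseteq\mathbb R^{s+n_0}.$$
Then $SS^\dagger=I_n$ and $\operatorname{Ker}S=\operatorname{Ker}X\times0$. Let the columns of $U_S$ be a basis of $\operatorname{Ker}S$. Write
$$A_0=V^\top AV,\qquad B_0=V^\top BH,\qquad C_0=CV.$$

**Lemma 3.** Suppose $CX=0$ and $H$ is admissible.

(a) There is $W\in\mathbb R^{k\times s}$ that satisfies $BHW=E$ and is injective on $\operatorname{Ker}X$.

(b) There is $L\in\mathbb R^{k\times n_0}$ such that $(C_0,A_L)$ is detectable, where $A_L=A_0+B_0L$.

(c) For any such $W$ and $L$, the matrices
$$A_*=\begin{bmatrix}M&X^\dagger(AV+BHL)\\0&A_L\end{bmatrix},\qquad B_*=[S^\dagger B\ \ U_S],\qquad C_*=CS=[0\ \ C_0]$$
satisfy $\mathcal U(C_*,A_*)=\mathcal X$ and
$$SA_*=AS+BH[W\ \ L],\qquad SB_*=[B\ \ 0]. \tag{15}$$
The pair $(A_*,B_*)$ is stabilizable, and it is controllable if $(A,B)$ is.

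*Proof.* (a) Take $W=(BH)^\dagger E+W_1$, where $W_1$ maps into $\operatorname{Ker}H$ and is injective on $\operatorname{Ker}X\cap\operatorname{Ker}E$. Then $BHW=E$. If $X\xi=0$ and $W\xi=0$, then $E\xi=0$. Hence $W_1\xi=0$ and $\xi=0$.

(b) We have $(A-\lambda I)X=X(M-\lambda I)-BHW$ and $CX=0$. Thus the first block column in (10) may be multiplied on the right by $V$ without changing the column space of the whole matrix. Factoring out $\operatorname{Im}X\times0$ gives
$$\operatorname{rank}\begin{bmatrix}A_0-\lambda I&B_0\\C_0&0\end{bmatrix}\ge n_0,\qquad\lambda\in\mathbb C_+.$$

Fix $\lambda\in\mathbb C_+$ and denote the two block columns by $R_1$ and $R_2$. Choose a complex $L$ that maximizes the rank of $R_1+R_2L$. If this rank is less than $n_0$, there are a nonzero $y\in\operatorname{Ker}(R_1+R_2L)$ and a vector $g$ with $R_2g\notin\operatorname{Im}(R_1+R_2L)$. Replacing $L$ by $L+gy^*$ then raises the rank, a contradiction. Hence, for generic real $L$, the number $\lambda$ is not an unobservable eigenvalue of $(C_0,A_L)$.

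By pole placement, there is a nonempty open set of real $L$ for which $A_L$ is Hurwitz on the controllable subspace of $(A_0,B_0)$. For these $L$, all eigenvalues of $A_L$ in $\mathbb C_+$ belong to the fixed finite set of uncontrollable eigenvalues. A generic $L$ in this open set therefore makes $(C_0,A_L)$ detectable.

(c) The identities (15) follow from $XX^\dagger+VV^\top=I$ and $XM=AX+BHW$. Part (b) gives $\mathcal U(C_*,A_*)=\mathcal X$.

Suppose $\eta^*A_*=\lambda\eta^*$ and $\eta^*B_*=0$. Then $\eta^*$ vanishes on $\operatorname{Ker}S$, so $\eta^*=\rho^*S$ for some $\rho$. Since $S$ is onto, (15) yields $\rho^*B=0$ and $\rho^*A=\lambda\rho^*$. Both remaining claims follow from the Hautus test. ∎

Put $\ell=k-\kappa$. Let $Z\in\mathbb R^{k\times\ell}$ satisfy $\operatorname{Im}Z\oplus W\operatorname{Ker}X=\mathbb R^k$, as a generic $Z$ does. Introduce $\zeta=(\xi,y)\in\mathbb R^{s+n_0}$ and $z\in\mathbb R^\ell$ by
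$$x=S\zeta,\qquad w=[W\ \ L]\zeta+Zz. \tag{16}$$
This is a change of coordinates. Indeed, $s+n_0+\ell=n+k$. Moreover, $x=0$ forces $y=0$ and $\xi\in\operatorname{Ker}X$, after which $w=0$ forces $\xi=0$ and $z=0$.

For $\Delta\in\mathbb R^{\kappa\times\ell}$, consider the system
$$\begin{aligned}\dot\zeta&=A_*\zeta+B_*H_*z+B_*v_1,\\ \dot z&=\Gamma\zeta+\Omega z+G_1v_1+G_2v_2,\end{aligned}\qquad H_*=\begin{bmatrix}HZ\\\Delta\end{bmatrix}, \tag{17}$$
with $v=(v_1,v_2)\in\mathbb R^{m+\kappa}\times\mathbb R^\ell$. By (15) and (16), $\dot x=Ax+BHw+[B\ \ 0]v_1$, and $\dot w$ is linear in $(x,w,v)$. Thus every choice of $\Delta,\Gamma,\Omega,G_1,G_2$ defines an exogenous system (2) with the given $H$.

In these coordinates, $\bar X$ is the inclusion of the $\xi$-coordinates. If $\Gamma\mathcal X=0$, then $\bar A\bar X=\bar XM$. In that case (7) holds precisely when the $(y,z)$-subsystem with output $C_0y$ is detectable.

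**Theorem 1 (Minimal order).** Under Assumptions 1–2, let $Q=C^\top C$ be given. A design of order $k$ achieving $(X,M)$ exists if and only if (11) holds and
$$k\ \ge\ k_{\min}:=r+\nu+\delta. \tag{18}$$
In that case there is an exact design of order $k$ with $p=m$, and its convergence is exponential.

*Proof.* **Part 1: necessity.** This follows from Proposition 1(b) and Proposition 2.

**Part 2: construction.** Choose $H$ by Lemma 2 with $j=\delta$, and choose $W,L$ by Lemma 3. In (17), let $\Delta,\Gamma,G_1,G_2$ be zero and let $\Omega$ be Hurwitz. Any feedback stabilizing $(A_*,B_*)$ stabilizes (17), so this is a design. Its $(y,z)$-subsystem is block triangular, with $(C_0,A_L)$ detectable and $\Omega$ Hurwitz. The subsystem is therefore detectable and the design is exact. Proposition 1(a) now applies.

**Part 3: reduction to $p=m$.** Let $\lambda\in\mathbb C_+$. The map $(x,w)\mapsto(x,Hw)$ sends $\operatorname{Ker}(\bar A-\lambda I)$ into $\operatorname{Ker}[A-\lambda I\ \ B]$, which has dimension $m$.

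This map is injective. Indeed, a vector of $\operatorname{Ker}(\bar A-\lambda I)$ with $x=0$ lies in $\mathcal U(\bar C,\bar A)$. It therefore equals $\bar X\xi$ with $M\xi=\lambda\xi$ and $X\xi=0$, so $\xi=0$.

Hence $\operatorname{rank}(\bar A-\lambda I)\ge n+k-m$. Applying (13) at the eigenvalues of $\bar A$ in $\mathbb C_+$ shows that $(\bar A,\bar BY)$ is stabilizable for generic $Y$ with $m$ columns. Replace $(K,G)$ by $(KY,GY)$. Condition (7) is unaffected, since it does not involve $\bar B$. ∎

**Remark 2.** The number $k_{\min}$ does not depend on $B$. Once Assumption 1 and (11) hold, additional actuators cannot lower it.

### 4.3 Step 3: selection of the formation by the initial state

Assume (11) and write $\mathcal N=\mathcal N(C,A)$. We first determine which matrices $H$ permit assignment.

**Proposition 3 (Assignment with a given $H$).** An admissible $H\in\mathbb R^{m\times k}$ can be completed to an exact design assigning $(X,M)$ if and only if $k\ge s$ and one of the following holds:

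(i) $\operatorname{Im}BH\not\subseteq\mathcal N$;

(ii) $\operatorname{Im}BH\subseteq\mathcal N$ and $(A|_{\mathcal N},BH)$ is stabilizable.

*Proof.* **Part 1: necessity.** The condition $\operatorname{rank}\Psi_w=s$ requires $k\ge s$. Suppose $\operatorname{Im}BH\subseteq\mathcal N$. Then $\mathcal N\times\mathbb R^k$ is $\bar A$-invariant and lies in $\operatorname{Ker}\bar C$, so the optimal control vanishes on it.

If (ii) fails, some left eigenvector $\rho^*$ of $A|_{\mathcal N}$ with eigenvalue $\lambda\in\mathbb C_+$ annihilates $BH$. For $x(0)\in\mathcal N$ and any $w(0)$, we then have $\rho^*x(t)=e^{\lambda t}\rho^*x(0)$. Thus $\xi=0$ cannot be selected when $\rho^*x(0)\ne0$.

**Part 2: a model closed loop.** Suppose $k\ge s$, so that $\ell\ge s-\kappa$. Take $W,L$ from Lemma 3. Let $P_*$ be the smallest positive semi-definite Riccati solution for $(A_*,B_*,C_*)$, and put $A_c=A_*-B_*B_*^\top P_*$. By Lemma 1, $P_*\mathcal X=0$ and $A_c$ is Hurwitz modulo $\mathcal X$. Hence there is a matrix $\psi$ with $\psi A_c=M\psi$ and $\psi(\xi,0)=\xi$.

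Let $Y$ be any matrix for which $(M,\psi Y)$ is controllable. Consider
$$\begin{bmatrix}A_c&Y\Theta\\0&-\Lambda\end{bmatrix},\qquad \Theta=[\theta_1\ \cdots\ \theta_\ell],\qquad\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_\ell)\succ0. \tag{19}$$
For this closed-loop matrix, the solution of (8) in the coordinates (16) is $[\psi\ \ \Psi_z]$, where $M\Psi_z+\Psi_z\Lambda=\psi Y\Theta$. The subspace $\{x=0\}$ is $\operatorname{Ker}S\times\mathbb R^\ell$. Therefore $\operatorname{rank}\Psi_w=s$ is equivalent to
$$\operatorname{Ker}X+\operatorname{span}\{(M+\mu_iI)^{-1}\psi Y\theta_i:\ 1\le i\le\ell\}=\mathbb R^s. \tag{20}$$

The vectors $(M+\mu I)^{-1}\psi Y\theta$, with $\mu>0$ and $\theta$ arbitrary, span $\mathbb R^s$. To see this, expand in $1/\mu$: a row vector annihilating all of them annihilates every $M^j\psi Y$, and so it is zero. Some $s-\kappa$ of these vectors therefore complete a basis of $\operatorname{Ker}X$ to a basis of $\mathbb R^s$. Since $\ell\ge s-\kappa$, condition (20) holds for generic $(\Lambda,\Theta)$.

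**Part 3: sufficiency of (i).** We first claim that $\Phi(\mu)=C_0(\mu I-A_L)^{-1}B_0$ is not identically zero. Otherwise $\operatorname{Im}B_0\subseteq\mathcal Y:=\mathcal N(C_0,A_L)$. The subspace $S(\mathbb R^s\times\mathcal Y)$ then contains $\operatorname{Im}BH$, lies in $\operatorname{Ker}C$, and is $A$-invariant by (15). This contradicts (i).

Choose $Z=[z_1\ \cdots\ z_\ell]$ generically, so that $\Phi(\cdot)z_i\not\equiv0$ for every $i$. The pair $(M,\psi B_*)$ is a quotient of the stabilizable pair $(A_c,B_*)$, so it is controllable by Assumption 2. Apply Part 2 with $Y=B_*$. We can choose $\Theta$ and distinct positive numbers $\mu_i$ outside the spectrum of $A_L$ such that (20) holds and $\Phi(\mu_i)z_i\ne0$ for all $i$.

Set $\Delta=0$ and $D=H_*-\Theta$. For small $\varepsilon>0$, use in (17) the matrices
$$\Gamma=-\varepsilon\Theta^\top B_*^\top P_*,\qquad\Omega=\Lambda,\qquad G_1=\varepsilon D^\top,\qquad G_2=(2\varepsilon\Lambda-\varepsilon^2D^\top D)^{1/2}. \tag{21}$$
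The matrix $G_2$ is invertible and $(A_*,B_*)$ is stabilizable. Hence (17) is stabilizable by the Hautus test. Also $\Gamma\mathcal X=0$.

At $\varepsilon=0$, the $(y,z)$-subsystem has state matrix
$$\begin{bmatrix}A_L&B_0Z\\0&\Lambda\end{bmatrix}.$$
Let $(y,z)$ be an eigenvector with eigenvalue in $\mathbb C_+$. If $z=0$, then $C_0y\ne0$ by Lemma 3(b). Otherwise the eigenvalue is some $\mu_i$, and after scaling $z$ is the $i$th unit vector. Then $C_0y=\Phi(\mu_i)z_i\ne0$. The subsystem is thus detectable at $\varepsilon=0$. Detectability is an open property, so the design is exact for small $\varepsilon>0$.

Let $\tilde A,\tilde B$ be the state and input matrices of (17), and put $\tilde P=\operatorname{diag}(P_*,\varepsilon^{-1}I_\ell)$. Direct multiplication gives
$$\tilde A^\top\tilde P+\tilde P\tilde A=\begin{bmatrix}A_*^\top P_*+P_*A_*&P_*B_*D\\D^\top B_*^\top P_*&2\varepsilon^{-1}\Lambda\end{bmatrix},\qquad \tilde P\tilde B\tilde B^\top\tilde P=\begin{bmatrix}P_*B_*B_*^\top P_*&P_*B_*D\\D^\top B_*^\top P_*&2\varepsilon^{-1}\Lambda\end{bmatrix}.$$
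The weight in these coordinates is $\operatorname{diag}(C_*^\top C_*,0)$, so $\tilde P$ solves (5). It vanishes on $\operatorname{Im}\bar X$, and hence it is the smallest solution by Lemma 1. The optimal closed-loop matrix is therefore
$$\tilde A-\tilde B\tilde B^\top\tilde P=\begin{bmatrix}A_c&B_*\Theta\\-\varepsilon H_*^\top B_*^\top P_*&-\Lambda\end{bmatrix}. \tag{22}$$

At $\varepsilon=0$ this is (19), which is Hurwitz modulo the $\xi$-coordinates. The $(y,z)$-block of $\Psi$ solves a Sylvester equation whose coefficients are $M$ and the quotient of (22). That equation is nonsingular at $\varepsilon=0$, so $\Psi$ is continuous there. By (20), $\operatorname{rank}\Psi_w=s$ for all small $\varepsilon>0$.

**Part 4: sufficiency of (ii).** Since $AX=XM-E$ and $\operatorname{Im}E\subseteq\mathcal N$, the subspace $\mathcal N+\operatorname{Im}X$ is $A$-invariant. It lies in $\operatorname{Ker}C$, so $\operatorname{Im}X\subseteq\mathcal N$.

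Put $Y=B_*\operatorname{diag}(H,I_\kappa)$ and $\mathcal N_*=\{\zeta:S\zeta\in\mathcal N\}$. By (15), $\mathcal N_*$ is $A_*$-invariant, contains $\operatorname{Im}Y$, and lies in $\operatorname{Ker}C_*$. Thus $P_*\mathcal N_*=0$, and $A_c=A_*$ on $\mathcal N_*$.

We check that $(M,\psi Y)$ is controllable. Suppose $\eta^*M=\lambda\eta^*$ and $\eta^*\psi Y=0$ with $\eta\ne0$. Then $\eta^*\psi=\rho^*S$ for some $\rho$ with $\rho^*BH=0$. Restricting $\eta^*\psi A_c=\lambda\eta^*\psi$ to $\mathcal N_*$ and using (15) gives $\rho^*(A-\lambda I)\mathcal N=0$. Since $\lambda\in\mathbb C_+$, condition (ii) forces $\rho^*\mathcal N=0$. But then $\eta^*=\rho^*X=0$, a contradiction.

Now choose $\Lambda\succ0$ and $\Theta=\begin{bmatrix}Z\\\Delta\end{bmatrix}$ generically, so that (16) is invertible and (20) holds. Then $B_*H_*=Y\Theta$. Take $\Gamma,G_1,G_2$ zero and $\Omega=-\Lambda$. This design is exact by Part 2 of the proof of Theorem 1. Since $P_*Y=0$, the matrix $\operatorname{diag}(P_*,0)$ solves (5), and it is the smallest solution by Lemma 1. The optimal closed loop is (19), so the design assigns $(X,M)$. ∎

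When $\operatorname{Im}E\subseteq\mathcal N$, define
$$\delta_0=\max_{\lambda\in\mathbb C_+}\Big\{\dim\mathcal N-\dim\big((A-\lambda I)\mathcal N+\operatorname{Im}E\big)\Big\}.$$
Under (11), exactly one of the following three cases occurs, and we set
$$\delta_a=\begin{cases}\delta,&\operatorname{Im}E\not\subseteq\mathcal N,\\ \max\{\delta,\min\{1,\delta_0\}\},&\operatorname{Im}E\subseteq\mathcal N\text{ and }\operatorname{Im}B\not\subseteq\mathcal N,\\ \delta_0,&\operatorname{Im}B\subseteq\mathcal N.\end{cases} \tag{23}$$

**Theorem 2 (Minimal order with assignment).** Under Assumptions 1–2, let $Q=C^\top C$ be given. A design of order $k$ assigning $(X,M)$ exists if and only if (11) holds and
$$k\ \ge\ k_a:=\max\{s,\ r+\nu+\delta_a\}. \tag{24}$$
The design can be taken exact, with $p=m+k$. The motion $Xe^{Mt}\xi$ is then selected by
$$w(0)=\Psi_w^\dagger\big(\xi-\Psi_xx(0)\big).$$

*Proof.* **Part 1: necessity.** By Proposition 1(b), we may assume that the design is exact. Propositions 2 and 3 give (11), $k\ge s$, $\dim\operatorname{Ker}H\ge\nu$ and $\operatorname{rank}H\ge r+\delta$. It remains to show that $\operatorname{rank}H\ge r+\delta_a$ in the last two cases of (23).

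Whenever $\operatorname{Im}BH\subseteq\mathcal N$, condition (ii) gives $(A-\lambda I)\mathcal N+\operatorname{Im}BH=\mathcal N$ for all $\lambda\in\mathbb C_+$. Hence $\operatorname{rank}H\ge r+\delta_0$, which settles the third case. In the second case, either $\operatorname{rank}H\ge r+1$, or $\operatorname{Im}BH=\operatorname{Im}E\subseteq\mathcal N$ and so $\delta_0=0$. The required bound follows in both situations.

**Part 2: sufficiency.** We first show that $\delta\le\delta_0$ whenever $\delta_0$ is defined. The pair $(C,A)$ is observable modulo $\mathcal N$. Using (12) and a basis adapted to $\mathcal N$, we obtain
$$\operatorname{rank}R(\lambda)\ge\operatorname{rank}\begin{bmatrix}A-\lambda I&E\\C&0\end{bmatrix}=\dim\big((A-\lambda I)\mathcal N+\operatorname{Im}E\big)+n-\dim\mathcal N\ge n-\delta_0.$$
Thus $\delta_a\ge\delta$ in all cases, and Lemma 2 applies with $j=\delta_a$. We verify (i) or (ii) for the resulting $H$.

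In the first case, (i) holds because $\operatorname{Im}E\subseteq\operatorname{Im}BH$.

In the second case, if $\delta_0\ge1$, then $j\ge1$ and a generic $H_1$ gives (i). If $\delta_0=0$, then $j=0$ and (ii) holds.

In the third case, stabilizability of $(A,B)$ makes $A$ Hurwitz modulo $\mathcal N$. Let $\lambda\in\mathbb C_+$ and $x\in\mathcal N$, and write $x=(A-\lambda I)x'+Bu$. Then $(A-\lambda I)x'\in\mathcal N$, so $x'\in\mathcal N$. This shows that $(A-\lambda I)\mathcal N+\operatorname{Im}B=\mathcal N$. Applying (13) at the eigenvalues of $A|_{\mathcal N}$ in $\mathbb C_+$ shows that a generic $H_1$ with $\delta_0$ columns gives (ii).

Proposition 3 now supplies the design, and Proposition 1(a) gives the formula for $w(0)$. ∎

### 4.4 Design of the performance index

We now let the designer choose $Q$. Set
$$\gamma=\max_{\lambda\in\mathbb C_+}\big(n-\operatorname{rank}[A-\lambda I\ \ X]\big).$$

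**Corollary 1 (Order versus rank of the weight).** Suppose $\operatorname{Im}E\subseteq\operatorname{Im}B$. Over all weights of rank at most $q$, the smallest order of a design achieving $(X,M)$ is
$$r+\nu+\max\{0,\gamma-q\}.$$

*Proof.* The inequality $\operatorname{rank}R(\lambda)\le\operatorname{rank}[A-\lambda I\ \ X]+q$ gives $\delta\ge\gamma-q$.

For $C=V^\top$ we have $\operatorname{rank}R(\lambda)\ge\operatorname{rank}X+n_0=n$. Take instead $C=Y^\top V^\top$ with generic $Y\in\mathbb R^{n_0\times q}$, and apply (13) to the rows of $R(\lambda)$ at the eigenvalues of $A$. This gives $CX=0$ and $\delta\le\max\{0,\gamma-q\}$. The claim follows from Theorem 1. ∎

**Corollary 2 (Free weight).** Suppose $\operatorname{Im}E\subseteq\operatorname{Im}B$. Every weight with $\operatorname{Ker}Q=\operatorname{Im}X$ gives $k_{\min}=r+\nu$ and $k_a=s$, and no weight gives smaller orders. If $(A,B)$ is controllable and $\alpha>0$, such a weight can be chosen so that both orders are attained with error $O(e^{-\alpha t})$ in (6), using $p=m+k$.

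*Proof.* As in the preceding proof, $\delta=0$. We have $r+\nu\le s$ because $\nu\le\dim\operatorname{Ker}E$. If $\delta_0$ is defined, then $\delta_a\le\delta_0$, and $\mathcal N\subseteq\operatorname{Im}X$ gives $r+\delta_0\le\dim\mathcal N\le s-\nu$. Hence $k_a=s$. Minimality over all weights is immediate from (18) and (24).

For the rate we use the spectral shift of Anderson and Moore [17]. Since $C_0$ is injective, we may take $L=0$. The pair $(A_0,V^\top B)$ is controllable by Lemma 3(c). Let $P_\alpha\succ0$ solve
$$(A_0+\alpha I)^\top P_\alpha+P_\alpha(A_0+\alpha I)-P_\alpha V^\top BB^\top VP_\alpha+I=0,$$
and put $Q=V(I+2\alpha P_\alpha)V^\top$. Then $P_*=\operatorname{diag}(0,P_\alpha)$, and the eigenvalues of $A_c$ modulo $\mathcal X$ have real parts below $-\alpha$.

In Part 2 of the proof of Theorem 1, take $\Omega=-(\alpha+1)I$. The subspace $z=0$ is invariant under every control, and the optimal closed loop on it is $A_c$. This gives the rate at order $r+\nu$. In Proposition 3, take all $\mu_i>\alpha$ and $\varepsilon$ small. Then (19) and (22) give the rate at order $s$. ∎

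**Corollary 3 (Static formations).** Let $\mathcal S$ be a nonzero subspace of $\mathcal S_{\max}=\{x:Ax\in\operatorname{Im}B\}$, and let $\operatorname{Ker}Q=\mathcal S$. The smallest order that achieves $\mathcal S$ is $\dim A\mathcal S$, and the smallest order that assigns it is $\dim\mathcal S$. In particular:

(a) For every nonzero $x_{df}\in\mathcal S_{\max}$, a first-order design reaches any prescribed multiple of $x_{df}$ from any $x(0)$.

(b) One design of order $m$ and one weight, both depending only on $(A,B)$, reach every point of $\mathcal S_{\max}$ from every $x(0)$. The requested formation enters only through $w(0)$.

*Proof.* Apply Corollary 2 with $M=0$ and with the columns of $X$ a basis of $\mathcal S$. Then $r=\dim A\mathcal S$ and $\nu=0$. For (b), Assumption 1 gives $\dim\mathcal S_{\max}=\dim\operatorname{Ker}[A\ \ B]=m$. ∎

### 4.5 Exogenous systems with $F_1=0$

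The design in [6] has $F_1=0$. The next theorem shows exactly what this choice costs.

**Theorem 3 (Designs with $F_1=0$).** Under Assumptions 1–2, let $\mathcal K=\mathcal N(E,M)$. A design with $F_1=0$ achieving $(X,M)$ exists if and only if (11) holds and $\mathcal U(C,A)\subseteq X\mathcal K$. Its smallest order is then $s-\dim\mathcal K$.

*Proof.* If $F_1=0$, then $\mathbb R^n\times0$ is $\bar A$-invariant, and so
$$\mathcal U(\bar C,\bar A)\cap(\mathbb R^n\times0)=\mathcal U(C,A)\times0. \tag{25}$$

For necessity we may assume that the design is exact, so (11) holds. From $WM=F_2W$ and $E=BHW$ we get $\operatorname{Ker}W\subseteq\mathcal K$. Hence $k\ge s-\dim\mathcal K$. By (7) and (25), $\mathcal U(C,A)=X\operatorname{Ker}W\subseteq X\mathcal K$.

Conversely, let $W$ have full row rank and kernel $\mathcal K$. Since $\mathcal K$ is $M$-invariant and lies in $\operatorname{Ker}E$, the equations $F_2W=WM$ and $BHW=E$ define $F_2$ and $H$. Take $F_1=0$, $K=[I_m\ \ 0]$ and $G=[0\ \ I_k]$. The Hautus test shows that this is a design. Moreover, $\bar A\bar X=\bar XM$ and $\operatorname{Im}\bar X\subseteq\mathcal U(\bar C,\bar A)$.

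Since $W$ is onto, every vector of $\mathcal U(\bar C,\bar A)$ differs from a vector of $\operatorname{Im}\bar X$ by an element of the subspace (25). That subspace lies in $X\mathcal K\times0=\bar X\mathcal K$. The design is therefore exact. ∎

**Remark 3.** Let $X=x_{df}\in\mathcal S_{\max}$, $M=0$ and $\operatorname{Ker}Q=\operatorname{span}x_{df}$. Then $\mathcal U(C,A)\ne0$ only if $Ax_{df}=\lambda x_{df}$ with $\lambda\ge0$.

- If $\lambda=0$, then $\mathcal K=\mathbb R$ and order zero suffices, whatever the Jordan structure of $A$.
- If $\lambda>0$, then $\mathcal K=0$, while $x_{df}\in\mathcal U(C,A)$ for every weight satisfying (11). Thus $F_1\ne0$ is indispensable.

## 5 Illustrative examples

**Case 1: a formation excluded in [6].** Let $A=B=I_n$, so that every nonzero formation is an unstable eigenvector. For a unit vector $x_{df}$, take $Q=I-x_{df}x_{df}^\top$ and
$$\dot w=-2x_{df}^\top x-2w,\qquad u=x_{df}w+v.$$
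The optimal control is $v=-(1+\sqrt2)Qx$. Along the closed loop, $Qx$ decays like $e^{-\sqrt2t}$ and $x_{df}^\top x+w$ decays like $e^{-t}$, while $2x_{df}^\top x+w$ is constant. Therefore
$$x(t)\to\big(2x_{df}^\top x(0)+w(0)\big)x_{df}.$$

**Case 2: a Laplacian network.** Let $A=-\mathcal L\otimes I_d$ and $B=I_{Nd}$, where $\mathcal L$ is the Laplacian of a connected undirected graph on $N$ agents. Let $x_{df}\ne0$ have zero centroid. The design of [6, Theorem 3] has order $(N-1)d$ and a weight of rank $Nd-1$.

Here $r=1$, $\nu=0$ and $\gamma=d$. By Corollary 1, order one and a weight of rank $d$ suffice for every $N$. With weights of rank at most $q\le d$, the smallest order is $1+d-q$.

Now let the formation move with constant acceleration:
$$x(t)=c\,x_{df}+\mathbf 1_N\otimes\big(b_0+b_1t+b_2t^2/2\big).$$
With $\xi=(c,b_0,b_1,b_2)$, we have $E\xi=-cAx_{df}+\mathbf 1_N\otimes b_1$. Thus $s=1+3d$, $r=1+d$ and $\nu=d$. With a free weight, the minimal orders are $k_{\min}=1+2d$ and $k_a=1+3d$.

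**Case 3: assignment can need more than $\max\{s,k_{\min}\}$ states.** Let
$$A=\operatorname{diag}(0,-1,-1),\quad B=I_3,\quad X=[1\ \ 1\ \ 0]^\top,\quad M=0,\quad C=[0\ \ 0\ \ 1].$$
Then $E=[0\ \ 1\ \ 0]^\top$ and $\nu=\delta=0$, so $k_{\min}=s=1$. However, $\mathcal N=\mathbb R^2\times0$ and $\delta_0=1$. The second case of (23) gives $k_a=2$. No first-order design with this weight can set the scaling from every initial state.

## 6 Conclusion

For stabilizable linear plants, we have determined the exact minimal order of the exogenous system in the optimal intrinsic formation problem, with and without selection of the limit through $w(0)$. The formulas cover every prescribed positive semi-definite weight and every family $Xe^{Mt}\xi$ satisfying Assumption 2. They remove both exclusions from the design theorem of [6] and quantify the cost of using a weight of low rank.

The designs use the full state and an exact model, and minimality is proved within the linear time-invariant class (2). We have not addressed minimal orders under communication constraints or model uncertainty.
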